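# Online Nonparametric Regression with Independent Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of online regression with a curved loss is governed by offset Rademacher complexity. This complexity is a supremum over two trees, one of covariates and one of conditional means. We ask whether the second tree is needed. For every bounded class, we show that it can be replaced by a deterministic sequence at the cost of a factor $\log^2 n$. Under square loss there is therefore always a nearly optimal adversary whose outcomes are independent, with laws fixed in advance.

The sequence cannot be replaced by a constant, even for convex symmetric classes, and we determine the loss in the exponent. If i.i.d. outcomes force regret at most $n^c$, then the minimax regret is at most $n^{(1+c)/(3-c)}$, up to logarithms. This exponent is attained for every $c\in[0,1)$, and by convex symmetric classes exactly when $c\ge 1/3$. For localization around a member of the class, as used in statistical learning, the sharp exponent is $(1+c)/2$. In particular, least squares can have polylogarithmic in-sample error under every adaptive design on a class whose online regret is at least of order $\sqrt n$.

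## 1 Introduction

We consider a forecaster who predicts real outcomes one at a time. On round $t=1,\dots,n$ it sees a covariate $x_t\in\mathcal X$, announces $\hat y_t$, and then sees $y_t$. Its regret against a class $\mathcal F$ of functions on $\mathcal X$ is

$$\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^n(f(x_t)-y_t)^2 .$$

The smallest regret that can be guaranteed on all sequences is denoted by $V_n$.

Our subject is the structure of the hardest sequences. Their covariates must in general react to past outcomes, as the class of thresholds shows. For absolute loss, the outcomes themselves can be very simple: fair coin flips are optimal up to a factor of two, whatever the class [16].

For curved losses the known description is different. Rakhlin and Sridharan [13, 14] bound $V_n$ on both sides by offset Rademacher complexities, in which the outcomes are centered at a *mean tree* $\boldsymbol\mu$. Each conditional mean may depend on the whole past. The lower bound of [14, Lemma 9] uses a constant mean tree but has to modify the class. The lower bound of Jia, Polyanskiy and Rakhlin [8] leaves the class unchanged but allows an arbitrary mean tree.

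How much of the mean tree is really needed? A deterministic sequence of means corresponds to independent outcomes, and a constant mean to i.i.d. outcomes. For a convex symmetric class with fixed design, the mean zero is exactly optimal, so one might expect a constant to suffice online as well. The following statement summarizes the answer.

**Corollary 1 (Informal).** *Let the covariates be chosen adaptively, and ignore logarithmic factors.*

- *For every class, some independent outcomes force regret $V_n$.*
- *Suppose the class is convex and symmetric, and i.i.d. outcomes cannot force regret above $n^c$. Then $V_n\le n^c$ if $c<1/3$, and $V_n\le n^{(1+c)/(3-c)}$ if $c\ge1/3$. Neither exponent can be lowered.*

Two features deserve comment. First, the worst-case exponent is discontinuous: it jumps from $1/3$ to $1/2$. There is a convex symmetric class on which i.i.d. outcomes force regret at most $n^{1/3}$, while independent outcomes with a steadily drifting mean force $n^{1/2}$.

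Second, the gap persists if the center may be any member of the class plus any constant, chosen in hindsight. Localization on the star hull of $\mathcal F-\mathcal F$ is the standard route to fast rates in statistics [4, 10]. Its direct sequential analogue therefore fails to characterize online regret, by a polynomial factor.

Section 2 fixes notation. Section 3 bounds the offset complexity in terms of its restricted versions, and Section 4 constructs the extremal classes. Section 5 combines the two into sharp rates, and Section 6 discusses earlier work. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Throughout, $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is nonempty and $n\ge2$. Predictions and outcomes lie in $[-2,2]$, as in [8]. The loss is the square loss, except in Section 5.4. A class is *symmetric* if $\mathcal F=-\mathcal F$. We write

$$\mathcal D(\mathcal F)=\{s(f-f'):\ f,f'\in\mathcal F,\ s\in[0,1]\}$$

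for the star hull of the differences, and $\mathcal D(\mathcal F)+\mathbb R$ for the same class with a free intercept.

The letter $C$ denotes constants that do not depend on $n$. The notation $\widetilde O(n^c)$ means at most $Cn^c\log^C(2n)$.

### 2.2 Minimax Formulation

Suppose $y_1,\dots,y_n$ are independent and finitely supported, and $x_t$ is a function of $y_1,\dots,y_{t-1}$. A forecaster who knows this mechanism does best by predicting $\mu_t=\mathbb Ey_t$. With $\xi_t=y_t-\mu_t$, its expected regret is

$$\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\Big[2\xi_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2\Big].\tag{1}$$

Let $V_n^{\rm ind}$ be the supremum of (1) over all such mechanisms. Let $V_n^{\rm iid}$ be the supremum over those with identically distributed outcomes. Then $V_n^{\rm iid}\le V_n^{\rm ind}\le V_n$.

### 2.3 Sequential Complexities

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. A *tree* $\mathbf x$ is a sequence in which $\mathbf x_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$.

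**Definition 1.** For $\lambda\in(0,1)$, an $\mathcal X$-valued tree $\mathbf x$ and a $[-1,1]$-valued tree $\boldsymbol\mu$, set

$$\mathfrak O^\lambda(\mathcal F;\mathbf x,\boldsymbol\mu)=\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\Big[\epsilon_t(f(\mathbf x_t)-\boldsymbol\mu_t)-\lambda(f(\mathbf x_t)-\boldsymbol\mu_t)^2\Big].$$

Let $\mathfrak T_n^\lambda(\mathcal F)$ be the supremum over both trees. Let $\mathfrak S_n^\lambda(\mathcal F)$ be the supremum over trees $\mathbf x$ and deterministic sequences $\boldsymbol\mu\in[-1,1]^n$.

Both quantities are nonnegative. Means outside $[-1,1]$ would add nothing, because clipping them reduces the penalty and $\mathbb E\epsilon_t\boldsymbol\mu_t=0$. Taking $y_t=\mu_t+\epsilon_t$ in (1), and using [14, Lemma 3] for the last inequality, we have

$$2\mathfrak S_n^{1/2}(\mathcal F)\le V_n^{\rm ind}\le V_n\le16\,\mathfrak T_n^{1/16}(\mathcal F).\tag{2}$$

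**Definition 2.** The *centered complexity* of $\mathcal G\subseteq\mathbb R^{\mathcal X}$ is

$$\mathfrak C_n(\mathcal G)=\sup_{\mathbf x}\ \mathbb E\sup_{g\in\mathcal G}\sum_{t=1}^n\Big[\epsilon_tg(\mathbf x_t)-\tfrac12g(\mathbf x_t)^2\Big].$$

An *experiment* consists of martingale differences $\xi_t$ with $|\xi_t|\le4$ and predictable covariates $x_t$, in an arbitrary filtration. We define $\mathfrak C_n^*(\mathcal G)\ge\mathfrak C_n(\mathcal G)$ by the same formula, with $(\xi_t,x_t)$ in place of $(\epsilon_t,\mathbf x_t)$ and a supremum over experiments.

By (1),

$$2\sup_{|\kappa|\le1}\mathfrak C_n(\mathcal F-\kappa)\le V_n^{\rm iid},\qquad\text{and}\qquad V_n^{\rm iid}\le2\mathfrak C_n^*(\mathcal D(\mathcal F)+\mathbb R)\ \text{ if }0\in\mathcal F.\tag{3}$$

When covariates and means are both deterministic, centering is harmless. Let $f_0$ be a point nearest to $\boldsymbol\mu$ in the closure of $\mathcal F$ restricted to the design. Then $\|f-f_0\|\le2\|f-\boldsymbol\mu\|$ in the Euclidean norm, and hence $\mathfrak O^\lambda\le(2/\lambda)\,\mathfrak C_n(\mathcal D(\mathcal F))$. The gaps found below are thus caused by adaptive covariates.

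Let $\mathcal N_\infty(\delta)$ be the sequential $\ell_\infty$ covering number of $\mathcal F$ at scale $\delta$, maximized over trees of depth $n$. The chaining bound [14, Lemma 5] states that for $0<\rho<\gamma$,

$$\mathfrak T_n^\lambda(\mathcal F)\le C_\lambda\Big(n\rho+\sqrt n\int_\rho^{\gamma}\sqrt{\log\mathcal N_\infty(\delta)}\,d\delta+\log\mathcal N_\infty(\gamma/2)\Big).\tag{4}$$

**Definition 3.** A *pair tree* of depth $d$ assigns to every sign string $u$ of length less than $d$ a covariate $x_u$ and two numbers $a_u^-<a_u^+$. Its *gap* is $\min_u(a_u^+-a_u^-)$. It is *level* if the pair $(a_u^-,a_u^+)$ depends only on the length of $u$.

The class $\mathcal F$ *realizes* the pair tree if, for every $\sigma\in\{\pm\}^d$, some $f\in\mathcal F$ satisfies $f(x_u)=a_u^{\sigma_i}$ for all $i\le d$, where $u=\sigma_1\cdots\sigma_{i-1}$.

Let $d_\alpha$ be the largest depth of a realized pair tree with gap at least $\alpha$. This is the gapped dimension of [8]. If the functions of $\mathcal F$ take values in a common set of $M$ points, then by [8, Section 3.1],

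$$\log\mathcal N_\infty(\alpha)\le d_\alpha\log(enM).\tag{5}$$

## 3 Upper Bounds

Our first result removes the adaptivity of the means. It requires no assumption on the growth of entropy.

**Theorem 2.** *For $\lambda,\lambda'\in(0,1)$ there is $C=C(\lambda,\lambda')$ such that, for every $\mathcal F$ and $n$,*

$$\mathfrak T_n^\lambda(\mathcal F)\le C\,\big(1+\mathfrak S_n^{\lambda'}(\mathcal F)\big)\log^2n .$$

The proof rests on a Ramsey property of trees. An *embedded tree* of depth $D$ is a map $\phi$, from sign strings of length less than $D$ to sign strings, such that $\phi(u\sigma)$ has $\phi(u)\sigma$ as a prefix for each sign $\sigma$.

If a tree is colored with $K$ colors, requiring a monochromatic embedded tree can reduce the depth by a factor $K$. Requiring one color per level reduces it only by a factor of order $\log K$.

**Lemma 3.** *Color the sign strings of length less than $d$ with $K$ colors. Among these strings there is an embedded tree $\phi$ of depth at least $d/(2\log_2(3K))$ such that the color of $\phi(u)$ depends only on the length of $u$.*

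Coloring each node by its pair of values turns a pair tree into a level one. On a level tree, the block construction of [13, 14, 8] can be run with means fixed in advance.

**Lemma 4.** *For $\lambda\in(0,1)$ there is $\eta_\lambda\in(0,1]$ with the following property. If $1\le D\le n$ and $\mathcal F$ realizes a level pair tree of depth $D+1$ and gap at least $\alpha$, then*

$$\mathfrak S_n^\lambda(\mathcal F)\ge\eta_\lambda\min\{D,\ \alpha\sqrt{nD}\}.$$

We turn to centers that do not change with time. Part (a) below follows by rescaling, and part (b) by grouping rounds with nearly equal means. Section 4 will show that both of these simple arguments are optimal.

**Theorem 5.** *Let $c\in[0,1)$ and $\lambda\in(0,1)$.*

*(a) If $\mathfrak C_n(\mathcal D(\mathcal F))=\widetilde O(n^c)$, then $\mathfrak T_n^\lambda(\mathcal F)=\widetilde O(n^{(1+c)/2})$.*

*(b) If either $\sup_{|\kappa|\le1}\mathfrak C_n(\mathcal F-\kappa)$ or $\mathfrak C_n(\mathcal D(\mathcal F)+\mathbb R)$ is $\widetilde O(n^c)$, then $\mathfrak T_n^\lambda(\mathcal F)=\widetilde O(n^{(1+c)/(3-c)})$.*

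Our convex examples will all have $c\ge1/3$. The next statement shows that this restriction is forced.

**Proposition 6.** *Let $\mathcal F$ be convex and $0\le c<1/3$. If $\mathfrak C_n(\frac12(\mathcal F-\mathcal F))=\widetilde O(n^c)$, then $\mathfrak T_n^\lambda(\mathcal F)=\widetilde O(n^c)$ for every $\lambda\in(0,1)$.*

## 4 Lower Bounds

All the examples use one countable covariate space. For $d=2,4,8,\dots$, let $T_d$ be the complete binary tree of depth $d$. Form $\mathcal X$ by identifying the roots of these trees to a single root $o$.

A node at depth $i$ of $T_d$ has *height* $h(v)=i/d$. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. The last common ancestor of $u$ and $v$ is $u\wedge v$, and the parent of $v$ is $v^-$. Let $[v]_j$ be the node $u\preceq v$ of height $2^{-j}\lfloor2^jh(v)\rfloor$. It exists because $d$ is a power of two.

For $p\ge2$, the *staircase class* $\mathcal H_p$ consists of the functions

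$$f_\omega(v)=\sum_{j\ge0}\gamma_j\,\mathbf 1\{[v]_j\preceq\omega\},\qquad\omega\in\mathcal X,\qquad\gamma_j=(1-2^{-1/p})\,2^{-j/p}.$$

For $p\ge1$, put $\beta(v)=\beta_d=d^{-1/p}$ on $T_d\setminus\{o\}$, and $\beta(o)=0$. The *ramp class* $\mathcal R_p$ consists of the functions

$$r_\omega(v)=\tfrac12\Big(h(v\wedge\omega)+\beta(v)\,\mathbf 1\{v\preceq\omega\}\Big),\qquad\omega\in\mathcal X.$$

Let $\mathcal K_p$ be the convex hull of $\mathcal R_p\cup-\mathcal R_p$. All three classes take values in $[-1,1]$, and the last two contain $r_o=0$.

**Lemma 7.** *Each of $\mathcal H_p$, $\mathcal R_p$ and $\mathcal K_p$ satisfies*

$$V_n^{\rm ind}=\Omega\big(\max\{n^{p/(p+2)},\ n^{1-1/p}\}\big).$$

The main work is to show that the centered complexities are much smaller. Given an experiment and a set $B\subseteq\mathcal X$, write

$$S(B)=\sum_{t=1}^n\xi_t\mathbf 1\{x_t\in B\},\qquad N(B)=\sum_{t=1}^n\mathbf 1\{x_t\in B\}.$$

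**Lemma 8.** *Let $\mathcal A$ be a family of subsets of $\mathcal X$ such that each point lies in at most $M$ members. Put $L=32\log(4n^2(nM+1))$. In any experiment, the following holds with probability at least $1-1/n$. For every $k\ge1$ and every symmetric difference $B$ of at most $k$ members of $\mathcal A$,*

$$S(B)^2\le Lk\,N(B).$$

In a difference of two staircase functions, all terms have the same sign at any given point. Far from the node where the two paths split, the coarse terms make the quadratic penalty too large for the fine terms to be profitable.

**Lemma 9.** *For $p\ge2$, $\ \mathfrak C_n^*(\mathcal D(\mathcal H_p))=O(n^{1-2/p}\log^4n)$.*

An intercept or a signed combination can cancel coarse terms, so the ramp classes need a different argument. Every $g\in\mathcal D(\mathcal K_p)+\mathbb R$ can be written as $g=\kappa+2\sum_\omega m(\omega)r_\omega$, where $m$ is finitely supported and $\|m\|_1\le1$. Thus $g=U+b$, with

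$$U(v)=\kappa+\sum_\omega m(\omega)h(v\wedge\omega),\qquad b(v)=\beta(v)w(v),\qquad w(v)=\sum_{\omega\succeq v}m(\omega).\tag{6}$$

The function $w$ determines the fine part $b$, and it is also the slope of $U$. Wherever the fine part is large, $U$ moves quickly through its range and cannot stay near zero. The next lemma makes this quantitative.

**Lemma 10.** *Let $m_d$ be the restriction of $m$ to $T_d\setminus\{o\}$. For every $r>0$,*

$$\sum_{v\in T_d}\frac{b(v)^2}{(|U(v)|+|b(v)|)^2+r^2}\ \le\ \frac{\pi\,\beta_d^{\,2-p}\,\|m_d\|_1}{r}.$$

Together with an estimate for the level sets of $U$, this yields the bounds we need.

**Lemma 11.**

*(a) For $p\in[1,2]$, $\ \mathfrak C_n^*(\mathcal D(\mathcal R_p)+\mathbb R)=O\big(n^{(p-1)/(p+1)}\log^3n\big)$.*

*(b) For $p\ge2$, $\ \mathfrak C_n^*(\mathcal D(\mathcal K_p)+\mathbb R)=O\big(n^{(2p-3)/(2p-1)}\log^3n\big)$.*

## 5 Minimax Rates

Lemmas 7, 9 and 11 show that both exponents in Theorem 5 are sharp. The classes do not depend on $n$.

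**Theorem 12.** *Let $c\in[0,1)$.*

*(a) There is a class with $\mathfrak C_n^*(\mathcal D(\mathcal F))=O(n^c\log^4n)$ and $V_n=\Omega(n^{(1+c)/2})$.*

*(b) There is a class containing $0$ with $\mathfrak C_n^*(\mathcal D(\mathcal F)+\mathbb R)=O(n^c\log^3n)$ and $V_n=\Omega(n^{(1+c)/(3-c)})$. If $c\ge1/3$, it can be taken convex and symmetric.*

For (a), take $\mathcal H_p$ with $p=2/(1-c)$. For (b), take $\mathcal R_p$ with $p=(1+c)/(1-c)$ when $c<1/3$, and $\mathcal K_p$ with $p=(3-c)/(2-2c)$ otherwise. We now draw the consequences.

### 5.1 Independent outcomes

Theorem 2 and (2) give the following.

**Corollary 13.** *There is an absolute constant $C$ such that, for every $\mathcal F$ and $n$,*

$$V_n^{\rm ind}\le V_n\le C\,(1+V_n^{\rm ind})\log^2n.$$

At least one logarithm is necessary. Let $\mathcal F$ be the class of constants in $[-1,1]$, and let $\bar\mu$ be the average of the $\mu_t$. Since $\sum_t(a-\mu_t)^2\ge n(a-\bar\mu)^2$, expression (1) is at most $\mathbb E(\sum_t\xi_t)^2/n\le4$. On the other hand, $V_n=\Omega(\log n)$ for this class [18].

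### 5.2 Identically distributed outcomes

**Corollary 14.** *Let $c\in[0,1)$ and suppose $V_n^{\rm iid}=\widetilde O(n^c)$. Then $V_n=\widetilde O(n^{(1+c)/(3-c)})$, and some class attains this exponent. A convex symmetric class attains it if $c\ge1/3$. If $c<1/3$ and $\mathcal F$ is convex and symmetric, then $V_n=\widetilde O(n^c)$.*

This follows from (2), (3), Theorems 5 and 12, and Proposition 6, since $\frac12(\mathcal F-\mathcal F)=\mathcal F$ for a convex symmetric class. For example, $\mathcal K_2$ has $V_n^{\rm iid}=O(n^{1/3}\log^3n)$ and $V_n=\Omega(\sqrt n)$.

A lower bound with a constant mean tree, such as [14, Lemma 9], therefore cannot give the correct rate in general unless the class is modified.

### 5.3 Least squares under adaptive design

In any experiment, let $y_t=f^*(x_t)+\xi_t$ with $f^*\in\mathcal F$. Let $\hat f\in\mathcal F$ fit the data at least as well as $f^*$. Then $g=\hat f-f^*$ satisfies $\sum_t g(x_t)^2\le2\sum_t\xi_tg(x_t)$. Since $g/2\in\mathcal D(\mathcal F)$,

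$$\mathbb E\sum_{t=1}^n(\hat f(x_t)-f^*(x_t))^2\le8\,\mathfrak C_n^*(\mathcal D(\mathcal F)).$$

For $\mathcal H_2$ the right side is $O(\log^4n)$, although $V_n=\Omega(\sqrt n)$. For the convex symmetric class $\mathcal K_2$, the two rates are $\widetilde O(n^{1/3})$ and $\Omega(\sqrt n)$.

For linear classes, confidence sets can be built with a squared radius given by a regret bound [1]. These examples show that the same recipe can be polynomially loose for nonparametric classes, even with a minimax forecaster.

### 5.4 Other losses

Theorems 2 and 5 and Proposition 6 do not involve the loss. In the notation of [14], a $G$-Lipschitz loss with $\underline\Delta(x)\ge Kx^2$, $K>0$, has $V_n\le2G\,\mathfrak T_n^\lambda$ with $\lambda=\min\{K/(2G),1/2\}$. All three upper bounds therefore apply to it.

Suppose also that the two-point condition of [14, Lemma 6] holds on a set $S\supseteq[-1,1]$ with slope $R$, and that $\overline\Delta_S(x)\le\lambda'Rx^2$ for some $\lambda'<1$. With deterministic means, the adversary of that lemma has independent outcomes and forces regret at least $R\,\mathfrak S_n^{\lambda'}$. Corollary 13 and Lemma 7 then hold for this loss, with constants depending on it.

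## 6 Discussion and Related Work

Offset sequential Rademacher complexity is due to Rakhlin and Sridharan [13, 14]. The closest later work is that of Jia, Polyanskiy and Rakhlin [8], who use gapped dimensions to prove lower bounds for unmodified classes. We use their covering estimate (5). Theorem 2 shows that such lower bounds can always be realized with non-adaptive means. Theorem 12 shows that they cannot always be realized with a fixed center.

Abernethy, Agarwal, Bartlett and Rakhlin [2] compare general, product and i.i.d. distributions for the adversary's entire move. The logarithmic separation in Section 5.1 is in the spirit of their quadratic example. In regression, restricting the entire move would also remove the adaptivity of the covariates. Adversaries with i.i.d. covariates and arbitrary outcomes are studied in [17], and our restriction is the opposite one.

Regret bounds and martingale inequalities are known to be closely linked [15]. For linear regression, the link with self-normalized bounds is developed in [5]. The quantity $\mathfrak C_n^*(\mathcal D(\mathcal F))$ is a nonparametric version of a self-normalized supremum, and Theorems 5 and 12 determine what it implies about regret. Foster, Han, Qian and Rakhlin [6] study the cost of converting a black-box offline estimator into an online one. The separation in Section 5.3 holds against all forecasters, with full access to the data.

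Several ingredients have precedents. Lemma 3 adapts the signature-counting argument of Pach, Solymosi and Tardos [12], which is related to the counting of shattered sets in [3]. Monochromatic subtrees were used for sequential fat-shattering in [9]. Grouping rounds by a predicted value, as in Theorem 5(b), is standard in calibration [7].

Two questions are not settled here. We do not know whether $\log^2n$ in Theorem 2 can be reduced to $\log n$. For convex symmetric classes with $c\ge1/3$ and no intercept, our results only place the extremal exponent between $(1+c)/(3-c)$ and $(1+c)/2$.

## A Proofs

**Proof of Lemma 3.** Label each string $v$ of length less than $d$ by the pair (length, color). For a string $v$ of length at most $d$, let $\mathcal W(v)$ be the set of words $l_1\cdots l_j$ with the following property. Some embedded tree of depth $j$, all of whose nodes have prefix $v$, carries the label $l_i$ throughout its $i$-th level for each $i$. The empty word belongs to every $\mathcal W(v)$.

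Let $|v|<d$. The set $\mathcal W(v)$ contains $\mathcal W(v-)\cup\mathcal W(v+)$. For each word in $\mathcal W(v-)\cap\mathcal W(v+)$, it also contains that word preceded by the label of $v$. These additional words are not in the union, because their first label records the length $|v|$. Hence

$$|\mathcal W(v)|\ge|\mathcal W(v-)|+|\mathcal W(v+)|,$$

and the root has at least $2^d$ words.

Let $D\ge1$ be the length of the longest word. The recorded lengths increase strictly along a word, so

$$2^d\le\sum_{j\le D}\binom djK^j\le(edK/D)^D.$$

With $z=d/D$, this gives $2^z\le ezK\le3K\,2^{z/2}$. Thus $z\le2\log_2(3K)$. ∎

**Proof of Lemma 4.** Number the levels $0,\dots,D$. Let $\bar a_i$ be the midpoint of the pair on level $i$, and let $\tau_i\in[\alpha/2,1]$ be half its difference. For $i\ge1$ put

$$k_i=\min\Big\{\lfloor n/D\rfloor,\ \max\{1,\lfloor1/(8\tau_i^2)\rfloor\}\Big\}.$$

For the first $n-\sum_ik_i$ rounds, present the root covariate with mean equal to its upper value. Then move to the $+$ child. On level $i\ge1$, present the current covariate $k_i$ times with mean $\bar a_i$. Then move according to the sign of the sum of these $k_i$ signs, breaking ties toward $+$. The resulting sequence of means is deterministic.

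Consider a function realizing the path followed. It contributes zero on the initial rounds. On level $i$ its expected contribution is

$$\tau_i\,\mathbb E|\epsilon_1+\dots+\epsilon_{k_i}|-\lambda k_i\tau_i^2.$$

If $k_i=1$, this is at least $(1-\lambda)\tau_i$. If $k_i\ge2$, then $\tau_i\sqrt{k_i}\le1/\sqrt8$. Khinchine's inequality bounds the expectation below by $\sqrt{k_i/2}$, so the contribution is at least $\tau_i\sqrt{k_i/8}$.

Finally, $k_i\ge\min\{n/(2D),1/(16\tau_i^2)\}$, so $\tau_i\sqrt{k_i}\ge\min\{\alpha\sqrt{n/(8D)},1/4\}$. Summing over $i$ completes the proof. ∎

**Proof of Theorem 2.** Round all functions to the grid $n^{-1}\mathbb Z\cap[-1,1]$, which has $M=2n+1$ points. This changes each complexity by at most $5$, so we may assume that $\mathcal F$ takes values in the grid.

Put $B=(1+\mathfrak S_n^{\lambda'})/\eta_{\lambda'}\ge1$. Since $\mathfrak T_n^\lambda\le2n$, we may assume $B<n$. Set $\rho=B/n$ and $\gamma=\sqrt{B/n}$.

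Fix $\alpha\in[\rho,\gamma]$ and let $D=\lceil B^2/(n\alpha^2)\rceil$. Then $B\le D\le n$ and $\alpha\sqrt{nD}\ge B$. By Lemma 4 and the choice of $B$, every realized level pair tree with gap at least $\alpha$ has depth at most $D$.

Now take any realized pair tree with gap at least $\alpha$, and color each node by its pair. At most $M^2$ colors occur. An embedded tree inside it is again a realized pair tree, because each of its paths extends to a path of the original tree. Lemma 3 therefore gives $d_\alpha\le2D\log_2(3M^2)$. By (5),

$$\log\mathcal N_\infty(\alpha)\le\frac{CB^2\log^2n}{n\alpha^2}\qquad(\rho\le\alpha\le\gamma).$$

By monotonicity, the same bound holds up to $2\gamma$ with a larger constant. Apply (4) with upper limit $2\gamma$:

$$\mathfrak T_n^\lambda\le C\big(B+B\log n\cdot\log(2\gamma/\rho)+B\log^2n\big).$$

Since $\gamma/\rho\le\sqrt n$, the theorem follows. ∎

**Proof of Theorem 5.** (a) Fix $f_0\in\mathcal F$ and $s\in(0,1]$. The function $g=s(f-f_0)$ lies in $\mathcal D(\mathcal F)$ and satisfies $g^2\le4s^2$. Dropping the penalty and the terms of mean zero gives

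$$\mathfrak T_n^\lambda(\mathcal F)\le\sup_{\mathbf x}\mathbb E\sup_f\sum_t\epsilon_t(f-f_0)(\mathbf x_t)\le\frac{\mathfrak C_n(\mathcal D(\mathcal F))}{s}+2sn.$$

Take $s=n^{(c-1)/2}$.

(b) Under the first hypothesis, $\mathfrak C_m(\mathcal F-\kappa)\le Am^c$ for all $1\le m\le n$ and $|\kappa|\le1$, with $A$ polylogarithmic in $n$. Fix a tree $\mathbf x$ and a deterministic sequence $\boldsymbol\mu$. Divide $[-1,1]$ into $k$ equal intervals with midpoints $\kappa_j$, and let $I_j$ be the set of rounds whose mean lies in the $j$-th interval.

For $t\in I_j$ and any real $a$,

$$\tfrac34(a-\mu_t)^2\ge\tfrac12(a-\kappa_j)^2-\tfrac32k^{-2}.$$

The sets $I_j$ are deterministic. Conditionally on the signs outside $I_j$, the covariates on $I_j$ form a tree of depth $|I_j|$. Splitting the supremum over the groups and using $\mathbb E\epsilon_t(\kappa_j-\mu_t)=0$, we obtain

$$\mathfrak O^{3/4}(\mathcal F;\mathbf x,\boldsymbol\mu)\le A\sum_{j:\,I_j\ne\emptyset}|I_j|^c+\frac{3n}{2k^2}\le Ak^{1-c}n^c+\frac{3n}{2k^2}.$$

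Take $k=\lceil n^{(1-c)/(3-c)}\rceil$ and apply Theorem 2 with $\lambda'=3/4$.

Under the second hypothesis, the class $\mathcal F'=\frac12(\mathcal F-f_0)$ satisfies the first. Using the mean tree $\frac12(\boldsymbol\mu-f_0(\mathbf x))$ shows that $\mathfrak T_n^\lambda(\mathcal F)\le2\mathfrak T_n^\lambda(\mathcal F')$. ∎

**Proof of Proposition 6.** Put $p=2c/(1-c)<1$.

*Step 1: entropy.* Suppose $\mathcal F$ shatters $v$ points at scale $\alpha\le1$ in the classical sense. For each sign pattern $\sigma$, the class $\frac12(\mathcal F-\mathcal F)$ then contains a function with $\sigma_ig(x_i)\ge\alpha/2$ for all $i$. By convexity, its restriction to these points contains the cube $[-\alpha/2,\alpha/2]^v$.

Repeat each point $q=\lfloor\alpha^{-2}\rfloor$ times. Khinchine's inequality gives

$$\mathfrak C_{vq}\big(\tfrac12(\mathcal F-\mathcal F)\big)\ge v\Big(\frac\alpha2\sqrt{q/2}-\frac{q\alpha^2}8\Big)\ge\frac v8.$$

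Hence the classical fat-shattering dimension satisfies $\mathrm{vc}(\alpha)\le C\alpha^{-p}\log^C(2/\alpha)$.

Let $H(\delta)$ be the supremum, over finitely supported probability measures $\nu$, of the logarithm of the $L_2(\nu)$ covering number of $\mathcal F$ at scale $\delta$. Mendelson and Vershynin [11, Theorem 1] prove that $H(\delta)\le C\,\mathrm{vc}(\delta/C)\log(2/\delta)$ for $\delta<1$. Since $p<1$, it follows that

$$\Lambda(\delta):=\sum_{j\ge0}2^{-j}H\Big(\frac{\delta}{2^j(j+1)^2}\Big)\le C\delta^{-p}\log^C(2/\delta).$$

*Step 2: independent copies.* Fix trees $\mathbf x,\boldsymbol\mu$ and any selection $\epsilon\mapsto f^\epsilon\in\mathcal F$. Let $\nu$ be the law of $\mathbf x_t(\epsilon)$ when $t$ is uniform. Take $k=2^J$ independent sign sequences $\epsilon^1,\dots,\epsilon^k$, and write $f^i=f^{\epsilon^i}$ and $F=\sum_if^i$.

Let $I\subset\{1,\dots,k\}$ be a dyadic block of size $2^j<k$. By convexity, $F_I=\sum_{i\in I}f^i$ lies in $2^j\mathcal F$. Let $Q_I$ be its nearest point in a fixed minimal $\delta/(j+1)^2$-net of $2^j\mathcal F$ in $L_2(\nu)$, with ties broken by a fixed rule.

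The function $F$ has at most $(k+1)^{2^n}$ possible values. Thus $Z=(F,(Q_I)_I)$ ranges over a set $\mathcal Z$ with

$$\log|\mathcal Z|\le2^n\log(k+1)+k\Lambda(\delta).$$

The set $\{i+1,\dots,k\}$ is a disjoint union of dyadic blocks of distinct sizes. Let $R^i$ be the sum of $F_I-Q_I$ over these blocks. Then $\|R^i\|_{L_2(\nu)}\le2\delta$, and $R^i$ is independent of $\epsilon^i$. Consequently,

$$\mathbb E\sum_t\epsilon^i_tR^i(\mathbf x_t(\epsilon^i))=0,\qquad\mathbb E\sum_tR^i(\mathbf x_t(\epsilon^i))^2\le4n\delta^2.\tag{7}$$

Moreover, summing over the same blocks, $f^i+R^i=F-\sum_{l<i}f^l-\sum_IQ_I$. This is determined by $Z$ and $\epsilon^1,\dots,\epsilon^{i-1}$.

*Step 3: a finite maximum.* Order the pairs $(i,t)$ lexicographically, and set

$$W_{i,t}=(f^i+R^i)(\mathbf x_t(\epsilon^i))-\boldsymbol\mu_t(\epsilon^i).$$

By Step 2, $W$ always coincides with one of $|\mathcal Z|$ predictable sequences. Each predictable sequence $W'$ satisfies $\mathbb E\exp\sum(\lambda\epsilon W'-\lambda^2W'^2/2)\le1$. Jensen's inequality therefore gives

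$$\mathbb E\sum_{i,t}\Big[\epsilon^i_tW_{i,t}-\frac\lambda2W_{i,t}^2\Big]\le\frac{\log|\mathcal Z|}{\lambda}.$$

Apply (7) and the inequality $(a+b)^2\le2a^2+2b^2$, divide by $k$, and let $J\to\infty$. Since the trees and the selection were arbitrary,

$$\mathfrak T_n^\lambda(\mathcal F)\le\Lambda(\delta)/\lambda+4\lambda n\delta^2.$$

Take $\delta=n^{-1/(p+2)}$ and note that $p/(p+2)=c$. ∎

**Proof of Lemma 7.** Identify sign strings with the nodes of $T_d$, and assign to the node $u$ the covariate $v=u+$. A leaf $\omega\succeq u$ lies below either $u+$ or $u-$.

In these two cases, $r_\omega(v)$ equals $\frac12(h(v)+\beta_d)$ and $\frac12h(u)$, respectively. Likewise, $f_\omega(v)$ equals $1$ and $1-2^{-j/p}$, where $j\le\log_2d$ is the least nonnegative integer with $h(v)\in2^{-j}\mathbb Z$. Each class thus realizes a level pair tree of depth $d$ and gap at least $\frac12d^{-1/p}$.

Given $1\le D\le n$, choose a power of two $d\in(D,2D]$ and truncate the tree to depth $D+1$. For each $\lambda\in(0,1)$, Lemma 4 gives

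$$\mathfrak S_n^\lambda=\Omega\big(\min\{D,\ \sqrt n\,D^{1/2-1/p}\}\big).$$

Take $D=\lfloor n^{p/(p+2)}\rfloor$ and $D=n$, and apply (2). ∎

**Proof of Lemma 8.** For each point, fix an ordering of the members of $\mathcal A$ that contain it. For $t\le n$ and $i\le M$, define a predictable binary sequence as follows. It is zero before time $t$. At time $s\ge t$, it indicates whether $x_s$ lies in the $i$-th member containing $x_t$. It is zero if there is no such member.

On every realization, the indicator sequence of any $A\in\mathcal A$ is either zero or one of these $nM$ sequences: take $t$ to be the first visit to $A$. Hence the indicator sequence of a symmetric difference of at most $k$ members is one of at most $(nM+1)^k$ predictable sequences.

Fix one of these sequences, with sums $S$ and $N$. Hoeffding's lemma gives $\mathbb E\exp(zS-8z^2N)\le1$ for all real $z$. For each $q\in\{1,\dots,n\}$, optimizing over $z$ yields

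$$\mathbb P(N=q,\ S^2>Lkq)\le2e^{-Lk/32}.$$

The total failure probability is at most $2n\sum_{k\ge1}(4n^2)^{-k}\le1/n$. ∎

In the proofs of Lemmas 9 and 11 we work on the event of Lemma 8. Its complement contributes at most $8$ to the expectation, because $\xi z-z^2/2\le8$ for all $z$. We write $\|g\|^2=\sum_tg(x_t)^2$.

**Proof of Lemma 9.** Let $J=\lceil p\log_2n\rceil$. Apply Lemma 8 to the cells $A_j(u)=\{v:[v]_j=u\}$ with $j<J$. Each point lies in $J$ cells, so $L=O(\log n)$.

Let $g=s(f_\omega-f_{\omega'})$. The terms with $j\ge J$ total at most $1/n$ at each point, so they contribute at most $4$ to $\sum_t\xi_tg(x_t)$.

Fix $j<J$. Let $u_1\prec u_2\prec\cdots$ be the nodes with height in $2^{-j}\mathbb Z$ such that $u_i\preceq\omega$ and $u_i\not\preceq\omega'$. There are at most $2^j$ of them. The positive part of the $j$-th term of $g$ is $s\gamma_j\sum_i\mathbf 1_{A_j(u_i)}$.

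Let $v\in A_j(u_i)$. Every common ancestor of $v$ and $\omega'$ precedes $u_i$, and hence precedes $\omega$. So all terms of $g(v)$ are nonnegative. With $l=\lfloor\log_2i\rfloor\le j$, we have

$$h([v]_{j-l})\ge h(u_i)-(2^l-1)2^{-j}\ge h(u_1).$$

Thus $u_1\preceq[v]_{j-l}\preceq u_i$, and so

$$g(v)\ge s\gamma_{j-l}\ge s\gamma_j(i/2)^{1/p}.$$

Put $\Sigma=\sum_{i\le n}i^{-2/p}\le n^{1-2/p}(1+\log n)$. The cells $A_j(u_i)$ are disjoint, and at most $n$ of them are visited. By Lemma 8 and the Cauchy–Schwarz inequality,

$$s\gamma_j\sum_i|S(A_j(u_i))|\le\sqrt L\sum_is\gamma_j\sqrt{N(A_j(u_i))}\le\sqrt{2L\Sigma}\,\|g\|.$$

The negative part is handled by exchanging $\omega$ and $\omega'$. Summing over $j$,

$$\sum_t\xi_tg(x_t)-\tfrac12\|g\|^2\le4+2J\sqrt{2L\Sigma}\,\|g\|-\tfrac12\|g\|^2\le4+4J^2L\Sigma.\qquad∎$$

**Proof of Lemma 10.** Let $\psi(z)=r^{-1}\arctan(z/r)$. Its derivative is $1/(z^2+r^2)$, and its range has length $\pi/r$. Expanding $w$ and telescoping along the path to each $\omega$ gives

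$$\sum_{v\in T_d\setminus\{o\}}w(v)\big[\psi(U(v))-\psi(U(v^-))\big]=\sum_\omega m_d(\omega)\big[\psi(U(\omega))-\psi(U(o))\big]\le\frac{\pi\|m_d\|_1}r.$$

By (6), $U(v)-U(v^-)=w(v)/d$. Since $1/d\le\beta_d$, every $z$ between $U(v^-)$ and $U(v)$ satisfies $|z|\le|U(v)|+|b(v)|$. By the mean value theorem, the term indexed by $v$ on the left is at least

$$\frac{w(v)^2/d}{(|U(v)|+|b(v)|)^2+r^2}.$$

Multiply by $d\beta_d^2=\beta_d^{2-p}$, and recall that $b(o)=0$. ∎

**Proof of Lemma 11.** Put $P=p-1$ in case (a) and $P=2p-3$ in case (b), and let $\rho=n^{-1/(P+2)}$. In both cases the claimed bound is $O(n\rho^2\log^3n)$, and $n\rho^2=\rho^{-P}\ge1$.

Let $J=\lceil\log_2n\rceil$, and call $z$ a *grid node* if $h(z)\in2^{-J}\mathbb Z$. Apply Lemma 8 to the family of all singletons and all subtrees $\{v:v\succeq z\}$ rooted at grid nodes. Each point lies in at most $2n+2$ members, so $L=O(\log n)$.

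Write $g=U+b$ as in (6). In case (a) we may take $m=\frac s2(\delta_\omega-\delta_{\omega'})$ with $s\in(0,1]$. Define

$$\theta(v)=\frac{b(v)^2}{(|U(v)|+|b(v)|)^2+\rho^2},\qquad\Theta=\sum_{v:\ \beta(v)>\rho^2}\theta(v).$$

*Step 1: $\Theta\le4\pi\rho^{-P}$.* In case (b), $\beta_d>\rho^2$ implies $\beta_d^{2-p}\le\rho^{4-2p}$. Summing Lemma 10 over $d$, with $r=\rho$, gives $\Theta\le\pi\rho^{3-2p}$.

In case (a), $|b|$ takes only the values $0$ and $s\beta_d/2$ on $T_d$. Replacing $\rho$ by $r=\max\{\rho,s\beta_d/2\}$ at most doubles the denominator of each nonzero $\theta(v)$. Since $r\ge\frac s2\max\{\rho,\beta_d\}$ and $1\le p\le2$, Lemma 10 gives

$$\sum_{v\in T_d}\theta(v)\le\frac{4\pi\beta_d^{2-p}}{\max\{\rho,\beta_d\}}\cdot\frac{\|m_d\|_1}s\le4\pi\rho^{1-p}\,\frac{\|m_d\|_1}s.$$

Sum over $d$, using $\|m\|_1\le s$.

*Step 2: nodes where $U$ cancels $b$.* Let $E=\{v:|b(v)|>|g(v)|+\rho\}$. On $E$ we have $\beta\ge|b|>\rho\ge\rho^2$ and $|U|\le2|b|$, so $\theta\ge1/10$. Thus $|E|\le10\Theta$.

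The rounds spent at one node $v$ contribute $S(\{v\})g(v)-\frac12N(\{v\})g(v)^2\le L/2$. The rounds with $x_t\in E$ therefore contribute at most $5L\Theta$ in total.

Outside $E$ we have $|b|\le|g|+\rho$ and $|U|\le2|g|+\rho$. Set

$$\Gamma^2=\sum_{t:\,x_t\notin E}\big(g(x_t)^2+\rho^2\big).$$

The penalty on these rounds is at least $\frac12\Gamma^2-\frac12n\rho^2$.

*Step 3: the fine part.* Outside $E$, $b^2\le18\,\theta\,(g^2+\rho^2)$. Nodes with $\beta(v)\le\rho^2$ have $|b(v)|\le\rho^2$. On the remaining nodes, use Lemma 8 for singletons and the Cauchy–Schwarz inequality. This gives

$$\sum_{t:\,x_t\notin E}\xi_tb(x_t)\le4n\rho^2+\sqrt{18L\Theta}\ \Gamma.\tag{8}$$

*Step 4: the ramp part.* For a grid node $z\ne o$, let $z'$ be its last proper grid ancestor. Define

$$\bar U(v)=\kappa+\sum_\omega m(\omega)\,h([v\wedge\omega]_J)=\kappa+\sum_{z\text{ grid},\ o\ne z\preceq v}\big(h(z)-h(z')\big)w(z).$$

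Then $|U-\bar U|\le1/n\le\rho$. Put $\tilde U=\bar U\,\mathbf 1_{\mathcal X\setminus E}$. Outside $E$ we have $|\tilde U|\le2|g|+2\rho$, so $\|\tilde U\|\le3\Gamma$. Also,

$$\sum_{t:\,x_t\notin E}\xi_tU(x_t)\le4+\sum_t\xi_t\tilde U(x_t)=4+\int_0^\infty\big[S(\{\tilde U>u\})-S(\{\tilde U<-u\})\big]\,du.$$

For $u\in\mathbb R$, let $k(u)$ be the number of grid nodes $z\neq o$ for which $u$ lies strictly between $\bar U(z')$ and $\bar U(z)$. We have

$$\int_{\mathbb R}k(u)\,du=\sum_z\big(h(z)-h(z')\big)|w(z)|\le\sum_\omega|m(\omega)|\,h(\omega)\le1.$$

In case (a) we even have $k(u)\le1$. There, $\bar U$ increases from $\kappa$ along the path to $\omega$, decreases from $\kappa$ along the path to $\omega'$, and has no other increments.

Suppose $u$ is not one of the finitely many values of $\bar U$. Then each of $\{\bar U>u\}$ and $\{\bar U<u\}$ is the symmetric difference of the subtrees rooted at the $k(u)$ counted nodes, and possibly the whole space. Removing $E$ takes at most $|E|$ further singletons.

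Let $q(u)$ be the number of rounds with $|\tilde U(x_t)|>|u|$. Lemma 8 gives

$$\sum_t\xi_t\tilde U(x_t)\le\sqrt L\int_{\mathbb R}\sqrt{(k(u)+1+|E|)\,q(u)}\ du.\tag{9}$$

We have $q(u)\le\min\{n,\|\tilde U\|^2/u^2\}$, and $q(u)=0$ for $|u|\ge\|\tilde U\|$. Hence

$$\int_{\mathbb R}\sqrt{q(u)}\,du\le(2+\log n)\,\|\tilde U\|.$$

This suffices to bound (9) in case (a). In case (b) we also use

$$\int_{\mathbb R}\sqrt{k(u)q(u)}\,du\le\Big(\int_{\mathbb R} q(u)\,du\Big)^{1/2}=\Big(2\sum_t|\tilde U(x_t)|\Big)^{1/2}\le\big(2\sqrt n\,\|\tilde U\|\big)^{1/2}.$$

*Step 5: conclusion.* Combining Step 2 with (8) and (9),

$$\sum_t\xi_tg(x_t)-\tfrac12\|g\|^2\le C\Big(L\Theta+n\rho^2+\sqrt{L(1+\Theta)}\ \Gamma\log n+\sqrt L\,n^{1/4}\,\Gamma^{1/2}\Big)-\tfrac12\Gamma^2,$$

where the term containing $n^{1/4}$ is absent in case (a). Maximizing over $\Gamma$ bounds the right side by

$$C\big(L(1+\Theta)\log^2n+n\rho^2+L^{2/3}n^{1/3}\big),$$

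again without the last term in case (a). In case (b), $P\ge1$ and so $n^{1/3}\le n\rho^2$. Step 1 now gives the bound $O(n\rho^2\log^3n)$ in both cases, uniformly in $g$. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. In *AISTATS*, 2012.

[2] J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

[3] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 1997.

[4] P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.

[5] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

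[6] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.

[7] D. P. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 85, 1998.

[8] Z. Jia, Y. Polyanskiy, and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.

[9] Y. H. Jung, B. Kim, and A. Tewari. On the equivalence between online and private learnability beyond binary classification. In *NeurIPS*, 2020.

[10] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

[11] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.

[12] J. Pach, J. Solymosi, and G. Tardos. Remarks on a Ramsey theory for trees. *Combinatorica*, 32, 2012.

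[13] A. Rakhlin and K. Sridharan. Online nonparametric regression. In *COLT*, 2014.

[14] A. Rakhlin and K. Sridharan. Online nonparametric regression with general loss functions. arXiv:1501.06598, 2015.

[15] A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*, 2017.

[16] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: random averages, combinatorial parameters, and learnability. In *NIPS*, 2010.

[17] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070, 2011.

[18] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.
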